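# Anytime Valid Inference for Exchangeability under a Disclosure Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

A test martingale for exchangeability can only grow if part of the data is hidden from the observer. We ask how fast it can grow if every observation must be disclosed within $k$ steps of its arrival. The known way to meet such a deadline is to test in batches, and we show that this is not optimal. Against reversible Markov chains with finite mixture transitions, on a general sample space, batching loses at least order $1/k$ of the growth rate of the likelihood ratio. The best filtration loses exactly order $1/k^2$. Against the alternating binary sequence we solve the problem for every $k$: the optimal growth factor per observation is $2\cos(\pi/(2k+3))$. For $k=1$ this is the golden ratio, where pairwise betting yields $\sqrt2$. For supermartingales and binary chains, the sign of the dependence is decisive. Positive autocorrelation costs order $1/k^2$, while under negative autocorrelation a sufficiently long finite delay costs nothing.

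**Keywords:** exchangeability, anytime valid inference, post-hoc valid inference, e-values, test martingales, filtrations.

## 1 Introduction

Let observations arrive one at a time, and consider the hypothesis

$$H_0: X_1,X_2,\dots \text{ is exchangeable.}$$

Evidence against $H_0$ can be measured by a test martingale: a non-negative process $M$ with $M_0=1$ that is a martingale under every distribution in $H_0$. Its reciprocal $\mathfrak p_n=1/M_n$ is an exact post-hoc p-process [Koning, 2024], so that for every bounded stopping time $\tau$,

$$\mathbb E\Big[\sup_{\alpha>0}\mathbb I\{\mathfrak p_\tau\le\alpha\}/\alpha\Big]=\mathbb E M_\tau=1.$$

The filtration determines what we may look at when we decide to stop. If it contains all the data, then no test martingale can grow [Vovk, 2021, Ramdas et al., 2022]. One remedy is to look only at ranks, which withholds the observations themselves indefinitely. Another is to merge observations into batches and to permute within each batch [Koning, 2024, Saha and Ramdas, 2023]. With batches of size $k+1$, no observation stays hidden for more than $k$ steps.

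This guarantee can also be viewed as a constraint, for instance when blinded records must be released to a monitor by a deadline. It raises the question that we study: *among all filtrations that disclose every observation within $k$ steps, which permit the fastest growth of evidence?*

### 1.1 Methodological contributions

Our first contribution is an exact answer for the alternating binary sequence (Theorem 1). The optimal filtration has no batches. It reports a break in the pattern after a random wait, and multiplies the evidence by $2\cos(\pi/(2k+3))$ at every step.

Our second contribution is a construction for Markov alternatives on general sample spaces (Theorem 3). It loses only $O(1/k^2)$ of the growth rate of the likelihood ratio. The idea is to hide data that are typical for the alternative among *decoys*, which are chosen so that the unknown null distribution cancels. On a finite sample space, the alternative can be learned at no cost in the rate (Proposition 1).

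### 1.2 Technical contributions

We prove bounds that hold for all filtrations at once (Theorem 2). A deadline of $k$ steps costs at least order $1/k^2$. Batching costs at least order $1/k$, even if the batches are chosen adaptively. Together with our construction, this identifies the optimal order and shows that batching misses it.

We also study when a supermartingale can meet a deadline without any loss (Theorem 4). For a dependent binary Markov chain, this is possible if and only if its autocorrelation is negative.

### 1.3 Related literature

Our starting point is Koning [2024, Examples 12 and 13], who treats batching as one of many ways to reduce a filtration. That work also stresses that the disclosed statistic need not have the same distribution on every orbit, and our statistics are of this kind. Saha and Ramdas [2023] derive the growth rate of betting on pairs, analyze triples, and suggest that larger batches may do better. Blockwise supermartingales also underlie the achievability results of Ram and Ramdas [2026] for i.i.d. alternatives. We know of no earlier work that optimizes over the filtrations with a given delay.

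Conformal test martingales [Vovk, 2021, Lardy and Pérez-Ortiz, 2024] are not required to meet any deadline. Vovk et al. [2021] tailor them to binary Markov chains, and Vovk [2023] discusses their reliance on forgetting. Alternatively, one can keep the full filtration and give up the martingale property [Ramdas et al., 2022, Choe and Ramdas, 2024]. Our bounds do not apply to such e-processes.

Several of our tools are borrowed. Simulating auxiliary data to cancel an unknown factor follows Møller et al. [2006]. The tangent drift in Lemma 1 is used by Lifshits and Setterqvist [2015] to track a Wiener process. Theorem 4 is a sequential relative of the conditions of Grünwald et al. [2024] under which a simple likelihood ratio is an e-value for an exponential family. The counting in Theorem 1 resembles that for the trapdoor channel, where the golden ratio also appears [Permuter et al., 2008].

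### 1.4 Notation and underlying assumptions

Observations lie in a standard Borel space $\mathcal X$. We write $X^n=(X_1,\dots,X_n)$, which is empty for $n\le0$. We allow external randomization $U$, which has a fixed distribution and is independent of the data.

Under $\mathbb P_\theta$, the data are i.i.d. with marginal $\theta$. By de Finetti's theorem, it suffices to verify the (super)martingale property under every $\mathbb P_\theta$. The *orbit* of a finite sequence is the set of its permutations.

For a word $s$ over a finite alphabet, $N(s)$ is its vector of letter counts. The norm $\|\cdot\|$ is the maximum norm. Positive constants $c$ and $C$ depend only on the alternative, and may change between lines.

## 2 Filtrations with a bounded delay

### 2.1 Delay and growth rate

**Definition 1** (Delay). *A filtration $(\mathcal F_n)_{n\ge0}$ has delay $k$ if*

$$\sigma(X^{n-k})\subseteq\mathcal F_n\subseteq\sigma(X^n,U)\quad\text{for all } n.$$

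*It is batched if, in addition, for every $n$ there is a stopping time $\tau\in[n,n+k]$ such that $X^\tau$ is $\mathcal F_\tau$-measurable.*

A batched filtration regularly catches up with the data. This covers all batches of size at most $k+1$, including those whose size depends on the data.

The *growth rate* of $M$ against an alternative $\mathbb Q$ is $\limsup_n n^{-1}\mathbb E^{\mathbb Q}\log M_n$. Let $\rho_k$ be its supremum over all filtrations with delay $k$ and all test martingales in these filtrations. Let $\rho_k^{\rm batch}$ be the supremum over the batched ones. We write $\bar\rho_k$ and $\bar\rho_k^{\rm batch}$ if supermartingales are permitted. Our constructions attain their stated rates with $\liminf$ in place of $\limsup$.

### 2.2 Markov alternatives

**Definition 2** (Mixture chain). *A stationary Markov chain $\mathbb Q$ is a mixture chain if*

$$\mathbb Q(X_{i+1}\in\cdot\mid X_i=x)=\sum_{a\in A}q_a(x)\,\nu_a,$$

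*where $A$ is finite, the $\nu_a$ are distributions on $\mathcal X$, and $q(x)$ is a probability vector with $\inf_{a,x}q_a(x)>0$.*

**Example 1** (Finite chains). Every stationary chain with positive transition probabilities on a finite set is a mixture chain: take $A=\mathcal X$ and let $\nu_a$ be the point mass at $a$. We call this a *finite chain*. A real-valued example is a regime-switching model in which the last observation sets the probabilities of finitely many Gaussian regimes, with these probabilities bounded away from zero.

Put $\mu_a=\mathbb E^{\mathbb Q}q_a(X_1)$, so that $X_1$ has distribution $\nu=\sum_a\mu_a\nu_a$. Let $\beta_a=\mu_a\,d\nu_a/d\nu$, with versions for which $\beta(x)$ is a probability vector at every $x$. The transition density with respect to $\nu$ is

$$\ell(x,x')=\sum_a q_a(x)\beta_a(x')/\mu_a,$$

which is bounded away from zero and infinity. Our benchmark is $I=\mathbb E^{\mathbb Q}\log\ell(X_1,X_2)$, the growth rate of the likelihood ratio between $\mathbb Q$ and $\mathbb P_\nu$. By Jensen's inequality, every non-negative function $Y$ of $(X^n,U)$ satisfies

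$$\mathbb E^{\mathbb Q}\log Y\le(n-1)I+\log\mathbb E^{\mathbb P_\nu}Y.\tag{1}$$

Hence no test supermartingale has a growth rate above $I$.

## 3 Illustration: the alternating sequence

In this section, $\mathcal X=\{-1,1\}$ and the alternative is the point mass at the sequence $x_i=(-1)^i$.

**Example 2** (The golden ratio). Let $k=1$, $\varphi=(1+\sqrt5)/2$ and $w=1/\varphi$. The observer hears only "quiet" while the data follow the pattern. At the first break, we keep reporting "quiet" for one more step with probability $w$. Once we stop reporting "quiet", all data are disclosed.

Let $a$ and $b$ be the null probabilities of the letters $x_n$ and $-x_n$. Given that time $n$ is quiet, time $n+1$ is quiet with probability $a(b+wa)/(a+wb)$. With probability $wb^2/(a+wb)$, we learn instead that $X_n=X_{n+1}=-x_n$. We multiply the evidence by $\varphi$ in the first case, by 1 in the second, and by 0 otherwise. This bet is fair under every null distribution, because

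$$\varphi a(b+wa)+wb^2=(a+wb)(a+b)=a+wb.$$

Under the alternative, the evidence is multiplied by $\varphi\approx1.618$ at every step.

Theorem 1 shows that this is optimal, and extends it to every delay. Its proof is in Appendix A.1.

**Theorem 1.** *Against the alternating sequence, for every $k\ge0$,*

$$\rho_k=\log\Big(2\cos\frac{\pi}{2k+3}\Big).$$

For $k=0$ the rate is zero, as it must be. As $k$ grows, $\log2-\rho_k\sim\pi^2/(8k^2)$.

In comparison, an exact e-value for a batch of size $b$ has mean one on every orbit. On the alternating word it is therefore at most $\binom b{\lfloor b/2\rfloor}$. Pairs give the factor $\sqrt2$ per observation. The factor $2\cos(\pi/7)\approx1.802$ for $k=2$ already exceeds that of every fixed batch size up to 15.

## 4 The cost of a deadline against Markov alternatives

### 4.1 Bounds for all filtrations

For a bounded function $f$, define

$$\gamma(f)=\sum_{j\ge1}\mathrm{Cov}^{\mathbb Q}\big(f(X_1),f(X_{1+j})\big).$$

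**Theorem 2.** *Let $\mathbb Q$ be a mixture chain with $\gamma(f)\ne0$ for some bounded $f$. Then, for all $k\ge0$,*

$$\rho_k\le I-\frac c{(k+1)^2}\qquad\text{and}\qquad\rho_k^{\rm batch}\le I-\frac c{k+1}.$$

*If $\gamma(f)>0$, the same bounds hold for $\bar\rho_k$ and $\bar\rho_k^{\rm batch}$.*

The proof, in Appendix A.2, uses fluctuations of $\sum f(X_i)$ over windows of length $m$. These carry evidence against $\mathbb P_\nu$ that a test martingale for $H_0$ cannot collect. Under batching, they are visible once $m$ is large compared to $k$. In general, the hidden observations can offset them until $\sqrt m$ is large compared to $k$.

The next result shows that this extra room can be used.

**Theorem 3.** *For every mixture chain and all $k\ge0$, we have $\rho_k\ge I-C/(k+1)^2$.*

**Corollary 1.** *For every reversible mixture chain that is not i.i.d. and all $k\ge1$,*

$$\frac c{k^2}\le I-\rho_k\le\frac C{k^2},\qquad\text{whereas}\qquad I-\rho_k^{\rm batch}\ge\frac ck.$$

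*Proof.* On mean-zero functions, the transition operator is self-adjoint, non-zero and of finite rank. It therefore has an eigenfunction $f$ with eigenvalue $\lambda\neq0$, and $|\lambda|<1$ because $\inf q_a(x)>0$. This $f$ is bounded, as it lies in the span of the $q_a$. Finally, $\gamma(f)=\mathrm{Var}(f(X_1))\,\lambda/(1-\lambda)\ne0$. □

### 4.2 Hiding typical blocks among decoys

We now construct the martingale of Theorem 3, assuming $I>0$.

The idea is easiest to see for a finite chain. We simulate letters $V_i$ from distributions $\kappa_i$ that depend on the past, and put $D_n=N(V^n)-N(X^n)$. For positive $\theta$, the process

$$\prod_{i=2}^n\ell(X_{i-1},X_i)\frac{\mu_{V_i}}{\kappa_i(V_i)}\times\prod_a(\theta_a/\mu_a)^{D_{n,a}}$$

is a $\mathbb P_\theta$-martingale. Only its last factor is unknown. The same factor appears in the probability that a fresh block has counts $y_0+D_n$, for a fixed $y_0$. We call such blocks decoys, and disclose only that the latest block is either a decoy or typical for $\mathbb Q$. Under $\mathbb Q$ this statement is nearly always true. Under null distributions near $\mathbb P_\nu$ the decoys dominate, so that conditioning on the statement supplies the unknown factor.

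**Labels.** For a general mixture chain, we use $U$ to attach three labels in $A$ to each observation. Given the data and the earlier labels, they are drawn independently as follows.

- The *neutral* label $L_i$ has distribution $\beta(X_i)$.
- The *fitted* label $S_i$ equals $a$ with probability $q_a(X_{i-1})\beta_a(X_i)/(\mu_a\ell(X_{i-1},X_i))$. For $i=1$, it has distribution $\beta(X_1)$.
- The *virtual* label $V_i$ has distribution $\kappa_i$, a function of $(X^{i-1},S^{i-1},V^{i-1})$.

For a finite chain, $L_i=S_i=X_i$. Put $D_n=N(V^n)-N(S^n)$. Lemma 1 shows that it is cheap to keep $D_n$ small.

**Lemma 1.** *For every sufficiently large $R$, we can choose $\kappa_i\ge\mu/2$ such that*

$$\limsup_n\frac1n\sum_{i=1}^n\Big(\mathbb E^{\mathbb Q}\,\mathrm{KL}(\kappa_i\,\|\,\mu)+\mathbb Q(\|D_i\|>R)\Big)\le\frac C{R^2}.$$

**Blocks.** Let $b=\lfloor(k+1)/2\rfloor$, fix a small $\eta>0$, and apply Lemma 1 with $R=\lfloor\eta b/3\rfloor$. The block $B_t$ consists of the pairs $(X_i,L_i)$ with $(t-1)b<i\le tb$, and $N(B_t)$ counts its neutral labels.

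An integer vector $y$ with sum $b$ is *central* if $\|y-b\mu\|\le\eta b$. Let $p(y)$ be its Multinomial$(b,\mu)$ probability, which is zero if $y$ has a negative entry. Fix an integer vector $y_0$ with sum $b$ and $\|y_0-b\mu\|\le1$, and put $y_t=y_0+D_{(t-1)b}$.

As $I>0$, there are sets $F,F'$ with $\delta=\mathbb Q(X_1\in F,X_2\in F')-\nu(F)\nu(F')>0$. A block $B$ with observations $x_1,\dots,x_b$ is *typical* if $N(B)$ is central and

$$\sum_{i=2}^b\mathbb I\{x_{i-1}\in F,\,x_i\in F'\}-\frac1b\sum_{i=1}^b\mathbb I\{x_i\in F\}\sum_{i=1}^b\mathbb I\{x_i\in F'\}\ge\frac{\delta b}2.\tag{2}$$

**Filtration.** Block $t$ is *concealed* if $t\ge2$ and both of the following hold:

- (a) $B_{t-1}$ is typical, the count vector of its fitted labels is central, and $y_t$ is central;
- (b) $B_t$ is typical or $N(B_t)=y_t$.

Let $\mathcal H_t$ disclose all observations and labels up to time $(t-1)b$, whether block $t$ is concealed, and $B_t$ itself if it is not. Let $\mathcal H_0$ be trivial. Then $\mathcal F_n=\mathcal H_{\lfloor n/b\rfloor}$ is a filtration with delay $2b-1\le k$.

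**Bets.** If block $t$ is not concealed, put $E_{t+1}=1$. Otherwise, put

$$
\begin{aligned}
E_{t+1}={}&\frac b{b+1}Z_t\,\mathbb I\{\text{block }t+1\text{ is concealed}\}\\
&+Y_t\,\mathbb I\{N(B_t)=y_t,\ B_t\text{ is not typical}\}+\mathbb I\{N(B_t)\ne y_t\},
\end{aligned}
$$

where

$$Z_t=\frac{p(y_t)}{p(y_{t+1})}\prod_{i=(t-1)b+1}^{tb}\ell(X_{i-1},X_i)\frac{\mu_{V_i}}{\kappa_i(V_i)}.$$

The first term produces the growth, and the other two make the bet exact. The weight $Y_t$ may depend on everything up to time $(t-1)b$ and on the orbit of $(B_t,B_{t+1})$. It is only used when block $t+1$ is not concealed, so $E_{t+1}$ is $\mathcal H_{t+1}$-measurable.

**Lemma 2.** *For a sufficiently small $\eta$ and all large $b$, we can choose $Y_t\ge0$ such that $\mathbb E^{\mathbb P_\theta}[E_{t+1}\mid\mathcal H_t]=1$ for every $\theta$.*

The martingale of Theorem 3 is

$$M_n=\prod_{t=2}^{\lfloor n/b\rfloor}\frac{1+bE_t}{1+b}.\tag{3}$$

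The two lemmas and the theorem are proved in Appendices A.3 to A.5.

**Remark 1.** Corollary 1 determines the order of the loss, but not its constant. The construction is intended for large $k$, and we do not claim that it improves on batching for small $k$.

### 4.3 Learning the alternative

Martingales for different alternatives live in different filtrations, so we cannot simply average them. However, a deadline means that old data can be used to select the next filtration. This yields the following result, which is proved in Appendix A.6.

**Proposition 1.** *Let $\mathcal X$ be finite and fix $k$. There is a single test martingale with delay $k$ that attains $\rho_k$ against every finite chain. The same holds for supermartingales and $\bar\rho_k$.*

## 5 When a deadline costs nothing

Theorem 2 leaves open what supermartingales can achieve under negative dependence. Consider a finite chain on at least two states, with stationary distribution $\mu$. For a distribution $\theta$ on $\mathcal X$, let $r(\theta)$ be the spectral radius of the matrix

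$$T_\theta(x,y)=q_y(x)\,\theta_y/\mu_y.$$

Note that $r(\mu)=1$.

**Theorem 4.** *If $r(\theta)>1$ for some $\theta$, then $\bar\rho_k<I$ for every $k$. If there is a $c>0$ such that $r(\theta)\le1-c\|\theta-\mu\|^2$ for all $\theta$, then $\bar\rho_k=I$ for all sufficiently large $k$.*

In the second case, we construct a test supermartingale that stays within constant factors of the likelihood ratio $\prod_{i=2}^n\ell(X_{i-1},X_i)$. Its filtration discloses a single randomized bit about the hidden observations. The proof is in Appendix A.7.

For binary data, we obtain a complete classification.

**Corollary 2.** *Consider a finite chain on $\{0,1\}$ with lag-one autocorrelation $\lambda\ne0$. Then $I-\rho_k$ is of order $1/k^2$. If $\lambda>0$, so is $I-\bar\rho_k$. If $\lambda<0$, then $\bar\rho_k=I$ for all large $k$.*

*Proof.* The chain is reversible, and $\gamma(f)$ has the sign of $\lambda$ for $f(x)=x$. Theorems 2 and 3 give the first two claims.

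The matrix $T_\theta$ has trace $1-\lambda+\lambda(\theta_0/\mu_0+\theta_1/\mu_1)$ and determinant $\lambda\theta_0\theta_1/(\mu_0\mu_1)$. Its eigenvalues $r(\theta)$ and $r'(\theta)$ therefore satisfy

$$(1-r(\theta))(1-r'(\theta))=-\lambda(\theta_1-\mu_1)^2/(\mu_0\mu_1).$$

If $\lambda<0$, then $r'$ is non-positive and bounded, so the second part of Theorem 4 applies. □

## References

Y. J. Choe and A. Ramdas. Combining evidence across filtrations. *arXiv:2402.09698*, 2024.

P. Grünwald, T. Lardy, Y. Hao, S. K. Bar-Lev, and M. de Jong. Optimal e-values for exponential families: the simple case. *arXiv:2404.19465*, 2024.

T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

N. W. Koning. Post-hoc and anytime valid inference for exchangeability and group invariance. *arXiv:2310.01153*, version of March 2024.

T. Lardy and M. F. Pérez-Ortiz. Anytime-valid tests of group invariance through conformal prediction. *arXiv:2401.15461*, 2024.

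M. Lifshits and E. Setterqvist. Energy of taut strings accompanying Wiener process. *Stochastic Processes and their Applications*, 125(2):401–427, 2015.

B. Maurey. Construction de suites symétriques. *Comptes Rendus de l'Académie des Sciences*, 288:679–681, 1979.

S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, second edition, 2009.

J. Møller, A. N. Pettitt, R. Reeves, and K. K. Berthelsen. An efficient Markov chain Monte Carlo method for distributions with intractable normalising constants. *Biometrika*, 93(2):451–458, 2006.

H. Permuter, P. Cuff, B. Van Roy, and T. Weissman. Capacity of the trapdoor channel with feedback. *IEEE Transactions on Information Theory*, 54(7):3150–3165, 2008.

A. Ram and A. Ramdas. The optimal betting wealth growth rate. *arXiv:2604.25280*, 2026.

A. Ramdas, J. Ruf, M. Larsson, and W. M. Koolen. Testing exchangeability: Fork-convexity, supermartingales and e-processes. *International Journal of Approximate Reasoning*, 141:83–109, 2022.

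A. Saha and A. Ramdas. Testing exchangeability by pairwise betting. *arXiv:2310.14293*, 2023.

V. Vovk. Testing randomness online. *Statistical Science*, 36(4):595–611, 2021.

V. Vovk. The power of forgetting in statistical hypothesis testing. In *Conformal and Probabilistic Prediction with Applications*, pages 347–366. PMLR, 2023.

V. Vovk, I. Nouretdinov, and A. Gammerman. Conformal testing: binary case with Markov alternatives. *arXiv:2111.01885*, 2021.

## A Omitted proofs

A mixture chain satisfies Doeblin's condition. Its $n$-step transitions therefore converge to $\nu$ in total variation, geometrically fast and uniformly in the starting point [Meyn and Tweedie, 2009, Ch. 16]. It follows that centered partial sums of a bounded function of $(X_{i-1},X_i,L_i,S_i)$ stay within a constant of a martingale with bounded, stationary and ergodic increments. We may thus apply the law of large numbers, the central limit theorem, and the inequalities of Doob and Azuma to such sums.

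It also follows that the vector-valued function

$$h(x)=\sum_{j\ge0}\big(\mathbb E^{\mathbb Q}[q(X_{1+j})\mid X_1=x]-\mu\big)$$

is bounded. Its coordinates sum to zero, and

$$h(x)=q(x)-\mu+\mathbb E^{\mathbb Q}[h(X_2)\mid X_1=x].\tag{4}$$

We write $d=|A|$ and $\mu_*=\min_a\mu_a$.

### A.1 Proof of Theorem 1

*Proof.* Put $\vartheta=\pi/(2k+3)$ and $\varphi=2\cos\vartheta$. For integers $s\in J=\{-k-1,\dots,k\}$, let

$$w(s)=\cos\big((s+\tfrac12)\vartheta\big)\big/\cos(\vartheta/2),$$

and let $w(s)=0$ outside $J$. Then $w(0)=1$, $w(s)=w(-1-s)$, and $w$ is decreasing on $\{0,\dots,k+1\}$. As the cosine vanishes at $s=k+1$ and $s=-k-2$,

$$w(s-1)+w(s+1)=\varphi\,w(s),\qquad s\in J.\tag{5}$$

Identify $\theta$ with the probability of $+1$. A word with length $n$ and sum $s$ has probability $P_n(s)=\theta^{(n+s)/2}(1-\theta)^{(n-s)/2}$. For fixed $n$, these polynomials are linearly independent. Moreover, $P_n(s)=P_{n+1}(s-1)+P_{n+1}(s+1)$. Sums below range over $s$ of the appropriate parity.

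*Upper bound.* Let $M$ be a test martingale with delay $k$, and let $F_n=\{X^{n-k}=x^{n-k}\}\in\mathcal F_n$. Let $c_n(s)$ be the total of $\mathbb E_UM_n(v,U)$ over the words $v$ of length $n$ and sum $s$ that lie in $F_n$. The partial sums of $x$ equal $0$ or $-1$, so $c_n$ vanishes outside $J$.

We compare coefficients in $\mathbb E^{\mathbb P_\theta}[M_{n+1}\mathbb I_{F_n}]=\mathbb E^{\mathbb P_\theta}[M_n\mathbb I_{F_n}]$. Since $F_{n+1}\subseteq F_n$, this gives

$$c_{n+1}(s)\le c_n(s-1)+c_n(s+1).$$

By (5) and induction, $\sum_sc_n(s)w(s)\le\varphi^n$. As $w(0)=w(-1)=1$, we obtain $\mathbb E_UM_n(x^n,U)\le\varphi^n$. Jensen's inequality yields $\rho_k\le\log\varphi$.

*Construction.* For $0\le a\le n$, let $v_{n,a}$ be the word $x^{n-a}$ followed by $a$ copies of $-x_{n-a+1}$. Its sum is $a$ if $n-a$ is even, and $-1-a$ otherwise.

Use $U$ to draw $R\in\{0,\dots,k\}$ with $\mathbb P(R\ge a)=w(a)$. Let $G_n$ be the event that $X^n=v_{n,a}$ for some $a\le R$. These events decrease in $n$. At time $n$, we report "quiet" on $G_n$ and disclose $X^n$ otherwise. The resulting filtration has delay $k$, since $X^{n-k}=x^{n-k}$ on $G_n$. The event $G_n$ is an atom of $\mathcal F_n$.

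Let $n\ge k$. The sums of $v_{n,0},\dots,v_{n,k}$ are exactly the elements of $J$ with the parity of $n$. Hence $\mathbb P_\theta(G_n)=\sum_{s\in J}w(s)P_n(s)$. We expand this in the polynomials $P_{n+1}$ and use (5):

$$\mathbb P_\theta(G_n)=\varphi\,\mathbb P_\theta(G_{n+1})+w(k)P_{n+1}(s^*).\tag{6}$$

Here $s^*$ is whichever of $k+1$ and $-k-2$ has the parity of $n+1$. This is the sum of $v_{n+1,k+1}$. The last term in (6) is therefore the probability of

$$G_{n+1}'=G_n\cap\{X^{n+1}=v_{n+1,k+1}\}\in\mathcal F_{n+1}.$$

Put $M_n=1$ for $n\le k$. For $n\ge k$, put $M_{n+1}=M_n$ outside $G_n$, and $M_{n+1}=M_n(\varphi\,\mathbb I_{G_{n+1}}+\mathbb I_{G'_{n+1}})$ on $G_n$. By (6), this is a test martingale. Under the alternative, $M_n=\varphi^{n-k}$. □

### A.2 Proof of Theorem 2

*Proof.* We multiply $M$ by extra factors that have positive growth and keep it valid under $\mathbb P_\nu$, and then apply (1).

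We may assume that $\nu(f)=0$ and $|f|\le1/2$. Put $v=\nu(f^2)$ and $\sigma^2=v+2\gamma(f)$. Let $K$ be a large integer, and define $m$ and the times $\tau_j$, $j\ge1$, as follows.

- For a general filtration, $m=K(k+1)^2$ and $\tau_j=jm$.
- For a batched filtration, $m=K(k+1)$ and $\tau_j\in[jm,jm+k]$ is a stopping time as in Definition 1.

*Step 1: an identity.* Define

$$Z_n=\prod_{i=1}^n\big(1+zf(X_i)/\sqrt m\big).$$

For real $|z|\le1$, this is the density of an i.i.d. distribution with respect to $\mathbb P_\nu$. If $M$ is a test martingale, optional stopping under that distribution gives

$$\mathbb E^{\mathbb P_\nu}[\mathbb I_FM_{\tau_{j+1}}Z_{\tau_{j+1}}]=\mathbb E^{\mathbb P_\nu}[\mathbb I_FM_{\tau_j}Z_{\tau_j}],\qquad F\in\mathcal F_{\tau_j}.$$

Both sides are polynomials in $z$, so the identity holds for all complex $z$. For martingales we take $z=\sqrt{-1}$. For supermartingales we take $z=1$, where the relation holds with "$\le$".

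Put $\Lambda_j=\mathbb E^{\mathbb P_\nu}[Z_{\tau_j}\mid\mathcal F_{\tau_j}]$ and $\Gamma_j=\Lambda_{j+1}/\Lambda_j$. Step 2 shows that $\Lambda_j\ne0$ for large $K$. Conditioning now gives

$$\mathbb E^{\mathbb P_\nu}[M_{\tau_{j+1}}\Gamma_j\mid\mathcal F_{\tau_j}]=M_{\tau_j},\tag{7}$$

again with "$\le$" for supermartingales.

*Step 2: the limit of $\Gamma_j$.* For a general filtration, $Z_{jm-k}$ is $\mathcal F_{jm}$-measurable and $|Z_{jm}/Z_{jm-k}-1|\le e^{1/\sqrt K}-1$. Hence $\Lambda_j/Z_{jm}\to1$ uniformly as $K\to\infty$.

For a batched filtration, $\Lambda_j=Z_{\tau_j}$ and

$$|\log(\Lambda_j/Z_{jm})|\le\frac1{\sqrt m}\max_{l\le k}\Big|\sum_{i=1}^lf(X_{jm+i})\Big|+\frac km.$$

By Doob's inequality, the right side has mean $O(K^{-1/2})$ under $\mathbb Q$.

In both cases, a Taylor expansion gives

$$\log\frac{Z_{(j+1)m}}{Z_{jm}}=\frac z{\sqrt m}\sum f(X_i)-\frac{z^2}{2m}\sum f(X_i)^2+O(m^{-1/2}),$$

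with sums over $jm<i\le(j+1)m$. As $K\to\infty$, the variable $\Gamma_j$ therefore converges in distribution under $\mathbb Q$ to

$$\Gamma=\exp(z\sigma\xi-z^2v/2),\qquad\xi\sim\mathcal N(0,1).$$

This convergence is uniform over $k$, $j$ and the filtration. For $z=\sqrt{-1}$, each factor of $Z_n$ has modulus at most $e^{1/(8m)}$, so that $|\Gamma_j|\le2$ for large $K$.

*Step 3: the extra factors.* We have $\mathbb E\,\mathrm{Re}\,\Gamma=e^{z^2\gamma(f)}\ne1$. Recall that $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. We can thus choose a real $\epsilon$ with $|\epsilon|\le1/6$ such that

$$c_0=\mathbb E\log\big(1+\epsilon(\mathrm{Re}\,\Gamma-1)\big)>0.$$

In the supermartingale case, $\gamma(f)>0$ and we take $\epsilon>0$.

For large $K$, the factors $G_j=1+\epsilon(\mathrm{Re}\,\Gamma_j-1)$ are at least $1/2$. By Step 2 and Fatou's lemma, we can fix $K$, depending only on $\mathbb Q$ and $f$, so that $\mathbb E^{\mathbb Q}\log G_j\ge c_0/2$ for all $k$, $j$ and filtrations.

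By (7), $\mathbb E^{\mathbb P_\nu}[M_{\tau_{j+1}}G_j\mid\mathcal F_{\tau_j}]\le M_{\tau_j}$. With $J=\lfloor(n-k)/m\rfloor$, it follows that $M_n\prod_{j=1}^{J-1}G_j$ has mean at most one under $\mathbb P_\nu$. Now (1) gives

$$\mathbb E^{\mathbb Q}\log M_n\le(n-1)I-(J-1)c_0/2.$$

The growth rate is therefore at most $I-c_0/(2m)$, which proves both bounds. □

### A.3 Proof of Lemma 1

*Proof.* Put $\Delta_i=D_i-h(X_i)$. Its coordinates sum to zero, and its increments are bounded in norm by $J=1+2\sup\|h\|$. Write $\mathbb E_i$ for expectation under $\mathbb Q$ given $(X^i,S^i,V^i)$. Under this conditioning, $S_{i+1}$ has distribution $q(X_i)$. Hence (4) gives

$$\mathbb E_i[\Delta_{i+1}-\Delta_i]=\kappa_{i+1}-\mu.$$

Assume $R\ge4J$, and put $K=R/4$, $\epsilon=1/(16dJ^2)$ and $g_0=\mu_*/4$. Let $g(s)=\tan(s/K)/(\epsilon K)$ around zero, continued as a constant beyond the points where it reaches $\pm g_0$. Then $|g(s)|=g_0$ for $|s|\ge R/2$, and almost everywhere

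$$0\le g'\le\epsilon g^2+1/(\epsilon K^2).$$

Let $G$ be the maximum of $|g|$ on $[s-J,s+J]$. Then $G\le|g(s)|+J\epsilon G^2+J/(\epsilon K^2)$. Since $J\epsilon G\le1/2$, this implies $G\le2|g(s)|+2J/(\epsilon K^2)$. As $K\ge J$, we conclude that

$$g'\le8\epsilon g(s)^2+9/(\epsilon K^2)\quad\text{almost everywhere on }[s-J,s+J].\tag{8}$$

Write $g_{i,a}=g(\Delta_{i,a})$, let $\bar g_i$ be its average over $a$, and put $G_i=\max_a|g_{i,a}|$. We choose $\kappa_1=\mu$ and

$$\kappa_{i+1}(a)=\mu_a-(g_{i,a}-\bar g_i)\ge\mu_a/2.$$

The largest $g_{i,a}$ is non-negative and the smallest is non-positive, so $\sum_a(g_{i,a}-\bar g_i)^2\ge G_i^2/2$.

Consider $\Phi_i=\sum_a\int_0^{\Delta_{i,a}}g(s)\,ds\ge0$. By Taylor's theorem and (8),

$$\mathbb E_i[\Phi_{i+1}-\Phi_i]\le-\frac{G_i^2}2+\frac{dJ^2}2\Big(8\epsilon G_i^2+\frac9{\epsilon K^2}\Big)\le-\frac{G_i^2}4+\frac C{R^2}.$$

Summing over $i$ gives $\limsup_nn^{-1}\sum_{i\le n}\mathbb E^{\mathbb Q}G_i^2\le C/R^2$.

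Finally, bounding the KL divergence by the $\chi^2$ divergence gives $\mathrm{KL}(\kappa_{i+1}\|\mu)\le dG_i^2/\mu_*$. Also, $\|D_i\|>R$ implies $\|\Delta_i\|\ge R/2$, and hence $G_i=g_0$. Both terms in the lemma are thus controlled by the averages of $\mathbb E^{\mathbb Q}G_i^2$. □

### A.4 Proof of Lemma 2

*Proof.* *Step 1: choosing $\eta$.* Permute any given block uniformly at random. The left side of (2) has mean at most zero, and changes by at most 4 under a transposition. By Azuma's inequality for permutations [Maurey, 1979], such a function exceeds its mean by $u$ with probability at most $e^{-u^2/(32b)}$. Hence the permuted block is typical with probability at most $\omega=e^{-\delta^2b/128}$.

Take $\eta<\mu_*/3$. Let $p_*$ be the minimum of $p(u)$ over integer vectors $u$ with sum $b$ and $\|u-b\mu\|\le3\eta b$. The standard bound $p(u)\ge(b+1)^{-d}e^{-b\,\mathrm{KL}(u/b\|\mu)}$ gives

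$$p_*\ge(b+1)^{-d}e^{-9d\eta^2b/\mu_*}.$$

We fix $\eta$ so small that $\omega/p_*^2\le1/b$ for all large $b$.

*Step 2: the required identity.* Condition on everything up to time $(t-1)b$, and assume that (a) holds for block $t$. Write $y=y_t$, $x_0=X_{(t-1)b}$, $B=B_t$ and $B'=B_{t+1}$. Under $\mathbb P_\theta$, the $2b$ labeled observations in $(B,B')$ are i.i.d.

Block $t$ is concealed on the event $H=\{B\text{ is typical or }N(B)=y\}$. We need $\mathbb E[E_{t+1}\mathbb I_H]=\mathbb P(H)$. As concealment of block $t+1$ implies $H$, this amounts to

$$\frac b{b+1}\mathbb E\big[Z_t\mathbb I\{t+1\text{ concealed}\}\big]+\mathbb E\big[Y_t\mathbb I\{N(B)=y,\ B\text{ not typical}\}\big]=\mathbb P(N(B)=y).\tag{9}$$

*Step 3: integrating out the labels.* Fix $B'$ and the observations $x=(x_1,\dots,x_b)$ of $B$. For $s\in A^b$, write

$$\mu(s)=\prod_i\mu_{s_i},\qquad q(s|x)=\prod_iq_{s_i}(x_{i-1}),\qquad\beta(s|x)=\prod_i\beta_{s_i}(x_i).$$

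The fitted and virtual labels of block $t$ equal $(s,v)$ with probability

$$\frac{q(s|x)\beta(s|x)}{\mu(s)}\prod_i\frac{\kappa_i(v_i)}{\ell(x_{i-1},x_i)},$$

where $\kappa_i$ is indexed within the block. In that case, $y_{t+1}=y+N(v)-N(s)$. Independently of $(s,v)$, the neutral labels make $B$ typical with some probability $\chi(x)\le1$.

We multiply by $Z_t$ and sum over $v$. The conditional mean of $Z_t\mathbb I\{t+1\text{ concealed}\}$ is then $\sum_s\beta(s|x)\,W((x,s),B')$, where

$$
\begin{aligned}
W((x,s),B')={}&\chi(x)\,\mathbb I\{N(s)\text{ central}\}\,\frac{q(s|x)}{\mu(s)}\\
&\times\sum_{y'\text{ central}}p\big(y'+N(s)-y\big)\frac{p(y)}{p(y')}\,\mathbb I\{N(B')=y'\text{ or }B'\text{ typical}\}.
\end{aligned}
$$

Now $\beta(\cdot|x)$ is the distribution of the neutral labels of $B$. The first expectation in (9) therefore equals $\mathbb E\,W(B,B')$.

*Step 4: averaging over the orbit.* Condition on the orbit $O$ of $(B,B')$, so that its $2b$ points are in uniformly random order. Write its total label count as $y+u$, and let $p_2$ be the Multinomial$(2b,\mu)$ probability of $y+u$. The labels of $B$ equal $s$ with probability $\mu(s)p(y+u-N(s))/p_2$. In particular,

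$$P_O:=\mathbb P(N(B)=y\mid O)=p(y)p(u)/p_2.$$

For each possible $s$, let $q^*(s)$ be the mean of $q(s|x)$, given $O$ and given that $B$ has labels $s$. We claim that $\sum_sq^*(s)\le1$. To see this, consider the following experiment. For $i=1,\dots,b$, draw $s_i$ from $q(x_{i-1})$. Then draw $x_i$ uniformly from the unused points of $O$ with label $s_i$, and halt if there are none. The probability of completing this experiment with labels $s$ is exactly $q^*(s)$, which proves the claim.

We bound the last indicator in $W$ by the sum of two indicators, and treat their contributions to $\mathbb E[W\mid O]$ separately.

The first indicator forces $y'=y+u-N(s)$, so that $y'+N(s)-y=u$. Its contribution is at most

$$\sum_s\frac{\mu(s)p(y')}{p_2}\cdot\frac{q^*(s)}{\mu(s)}\cdot p(u)\frac{p(y)}{p(y')}\le P_O.$$

The second contribution vanishes unless $N(s)$ and $N(B')$ can both be central. As $y$ is central, we then have $\|u-b\mu\|\le3\eta b$, and so $p(u)\ge p_*$. The sum over $y'$ is at most $p(y)/p_*$. Given $O$ and $B$, the block $B'$ is typical with probability at most $\omega$. This contribution is therefore at most

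$$\sum_s\frac{q^*(s)}{p_2}\cdot\frac{p(y)\,\omega}{p_*}\le P_O\frac\omega{p_*^2}\le\frac{P_O}b.$$

Together, these bounds give $\frac b{b+1}\mathbb E[W\mid O]\le P_O$. We put $Y_t=0$ if $P_O=0$, and otherwise

$$Y_t=\frac{P_O-\frac b{b+1}\mathbb E[W\mid O]}{\mathbb P(N(B)=y,\ B\text{ not typical}\mid O)}\ge0.$$

The denominator is at least $(1-\omega)P_O$ by Step 1. Both numerator and denominator are averages over permutations, so $Y_t$ does not depend on $\theta$. Taking the expectation over $O$ gives (9). □

### A.5 Proof of Theorem 3

*Proof.* The constant martingale covers the case $I=0$, as well as any finite set of delays after increasing $C$. We therefore assume that $I>0$ and that $b$ is large. By Lemma 2, (3) is a test martingale with delay $k$.

Let $\tilde Z_t$ be $Z_t$ with $p$ replaced by $\max(p,p_*)$. The two agree if $y_t$ and $y_{t+1}$ are central. Since $\ell\le1/\mu_*$ and $\kappa_i\ge\mu/2$, we always have $\log\tilde Z_t\le Cb$.

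Let $G_t$ be the event that blocks $t$ and $t+1$ are both concealed. The factor $(1+bE_{t+1})/(1+b)$ is at least $(b/(b+1))^2\tilde Z_t$ on $G_t$, and at least $1/(b+1)$ everywhere. Hence, for $t\ge2$,

$$\log\frac{1+bE_{t+1}}{1+b}\ge\log\tilde Z_t-\frac2b-Cb\,\mathbb I_{G_t^c}.\tag{10}$$

The multinomial terms in $\sum_t\log\tilde Z_t$ telescope to a bounded quantity. Each observation contributes $I-\mathbb E^{\mathbb Q}\mathrm{KL}(\kappa_i\|\mu)$ to the mean of the remainder. By Lemma 1,

$$\liminf_T\frac1{Tb}\sum_{t=2}^T\mathbb E^{\mathbb Q}\log\tilde Z_t\ge I-C/b^2.$$

It remains to bound the frequency of $G_t^c$. By Azuma's inequality, a block is typical and has a central count of fitted labels with $\mathbb Q$-probability at least $1-Ce^{-cb}$.

Next, if $y_{t+1}$ is not central, then $\|D_{tb}\|>2R$. The increments of $D$ have norm at most one, so $\|D_i\|>R$ for all $tb-R<i\le tb$. These intervals are disjoint. By Lemma 1,

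$$\limsup_T\frac1T\sum_{t\le T}\mathbb Q(y_{t+1}\text{ is not central})\le\frac bR\cdot\frac C{R^2}\le\frac C{b^2}.$$

The long-run average of $\mathbb Q(G_t^c)$ is therefore at most $C/b^2$. Summing (10) and dividing by $Tb$ shows that the growth rate is at least $I-C/b^2$. □

### A.6 Proof of Proposition 1

*Proof.* A *design* consists of a filtration with delay $k$, a test martingale $M$ in it, and a horizon $n$. To run a design, we follow $(1+M_i)/2$ for $n$ fresh observations, using fresh randomization. We then take one more observation, and disclose all data without betting. Running designs one after another, each chosen from disclosed data, yields a test martingale with delay $k$.

Each design defines a real function $\psi(x^n)=\mathbb E_U\log((1+M_n(x^n,U))/2)$ on the finite set $\mathcal X^n$. Choose a sequence of designs, with horizons $n_i$, whose functions $\psi_i$ are dense among these functions for every horizon. For every finite chain, the rates $a_i=\mathbb E^{\mathbb Q}\psi_i/(n_i+1)$ then satisfy $\sup_ia_i\ge\rho_k$.

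Divide time into epochs, where epoch $j$ has length $j$. Let $\hat a_{ij}$ be $1/j$ times the sum of $\psi_i$ over the consecutive complete runs of design $i$ that fit in epoch $j$. By geometric mixing,

$$\mathbb E^{\mathbb Q}|\hat a_{ij}-a_i|\le C\max|\psi_i|/\sqrt j.$$

Choose $m_j\to\infty$ with $\sum_{i\le m_j}\max|\psi_i|=o(\sqrt j)$. In epoch $j+1$, we repeatedly run the design $i^*\le m_j$ that maximizes $\hat a_{ij}$, and disclose leftover observations without betting. This rule does not depend on $\mathbb Q$.

The expected logarithmic gain per observation in epoch $j+1$ is

$$\mathbb E^{\mathbb Q}\hat a_{i^*,j+1}\ge\max_{i\le m_j}a_i-o(1).$$

Hence the growth rate is at least $\rho_k$. The same argument applies to supermartingales. □

### A.7 Proof of Theorem 4

*Proof of the first claim.* By continuity, we may take $\theta$ positive. We repeat Appendix A.2 with $Z_n=\prod_{i\le n}\theta_{X_i}/\mu_{X_i}$ and $\tau_j=jm$, where $m>k$. The delay implies that

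$$\Gamma_j\ge c_kZ_{(j+1)m}/Z_{jm},$$

where $c_k>0$ depends on neither $m$ nor the filtration. The right side is bounded and has mean $c_k\,\mu^\top T_\theta^m\mathbf 1$ under $\mathbb Q$. As $r(\theta)>1$, we can fix $m$ so that this mean exceeds one.

For a small $\epsilon>0$, the quantity $\mathbb E^{\mathbb Q}\log(1-\epsilon+\epsilon\Gamma_j)$ is then bounded below by a positive constant, uniformly over $j$ and the filtration. Step 3 of Appendix A.2 gives $\bar\rho_k<I$. □

*Proof of the second claim.* The chain is not i.i.d., since otherwise $r\equiv1$.

*Step 1: a bit that aligns the means.* For $w\in\mathcal X^m$, put $\bar N=N(w)-m\mu$ and $\tilde N=\bar N+h(w_m)$. Write $\mathbb E_\mu$ if $w$ is i.i.d. from $\mu$, and $\mathbb E_x$ if $w$ consists of the next $m$ steps of the chain from $x$. Then $\mathbb E_\mu\bar N=0$, and $\mathbb E_x\tilde N=h(x)$ by (4).

We claim that for large $m$ there are functions $\phi_x:\mathcal X^m\to[1/6,5/6]$ with

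$$\mathbb E_\mu[\phi_x\cdot(1,\bar N)]=\tfrac23(1,-h(x)),\qquad\mathbb E_x[\phi_x\cdot(1,\tilde N)]=\tfrac13(1,-h(x)).\tag{11}$$

Under the respective distributions, $\bar N/\sqrt m$ and $\tilde N/\sqrt m$ converge to centered Gaussians $G_0$ and $G_1$, with bounded second moments. Both limits are non-degenerate on the space $\mathbb V$ of vectors with sum zero. For $G_0$ this is clear. If $\langle f,G_1\rangle=0$, then the martingale increment $f_y-\langle f,\mu\rangle+\langle f,h(y)-h(x)\rangle$ vanishes for all $x,y$. This forces first $\langle f,h\rangle$ and then $f$ to be constant.

By the law of large numbers for pairs, there are sets $F_m\subseteq\mathcal X^m$ whose probability tends to one under the chain and to zero under $\mathbb P_\mu$. Put $\psi(u)=u/(1+\|u\|)$. For $e=(a_0,v_0,a_1,v_1)\in(\mathbb R\times\mathbb V)^2$, consider

$$\phi=\begin{cases}a_0+\langle v_0,\psi(\bar N/\sqrt m)\rangle&\text{outside }F_m,\\ a_1+\langle v_1,\psi(\tilde N/\sqrt m)\rangle&\text{on }F_m.\end{cases}$$

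The map $e\mapsto\big(\mathbb E_\mu[\phi\cdot(1,\bar N/\sqrt m)],\ \mathbb E_x[\phi\cdot(1,\tilde N/\sqrt m)]\big)$ is linear. As $m\to\infty$, it converges to

$$e\mapsto\big(a_0,\ \mathbb E[G_0\psi(G_0)^\top]v_0,\ a_1,\ \mathbb E[G_1\psi(G_1)^\top]v_1\big).$$

This limit is invertible, as both matrices are positive definite on $\mathbb V$. For large $m$, (11) therefore has a solution $e$, and this solution tends to $(2/3,0,1/3,0)$. Since $\psi$ is bounded, $\phi$ eventually takes values in $[1/6,5/6]$. This proves the claim, and we fix such an $m$.

Let $\xi$ be a Bernoulli$(\phi_x(w))$ bit. By (11),

$$\mathbb E_\mu[\bar N\mid\xi]=\mathbb E_x[\tilde N\mid\xi].\tag{12}$$

Indeed, both sides equal $-h(x)$ if $\xi=1$, and $2h(x)$ if $\xi=0$.

*Step 2: the filtration.* Let $b=m+n$, with $n\ge1$ to be chosen. At time $tb$, we draw such a bit $\xi_t$ from the last $m$ observations, with $x=X_{tb-m}$. Put $\mathcal H_t=\sigma(X^{tb-m},\xi_1,\dots,\xi_t)$. The filtration $\mathcal F_i=\mathcal H_{\lfloor i/b\rfloor}$ has delay $b+m-1$.

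By (11), the density of $\mathbb Q$ with respect to $\mathbb P_\mu$ on $\mathcal H_t$ is

$$\tilde M_t=2^{1-2\xi_t}\prod_{i=2}^{tb-m}\ell(X_{i-1},X_i).$$

Put $M_i=1$ for $i<b$, and $M_i=\tilde M_{\lfloor i/b\rfloor}/\tilde M_1$ otherwise. This process stays within constant factors of the full likelihood ratio, so its growth rate is $I$. It remains to show that it is a supermartingale for large $n$.

The density of $\mathbb P_\theta$ with respect to $\mathbb P_\mu$ on $\mathcal H_t$ is

$$\Lambda_t(\theta)=g_{x,\xi_t}(\theta)\prod_{i\le tb-m}\theta_{X_i}/\mu_{X_i},\qquad g_{x,\xi}(\theta)=\mathbb P_\theta(\xi\mid x)/\mathbb P_\mu(\xi\mid x).$$

Each $g_{x,\xi}$ is a polynomial that is at least $1/4$ on the simplex. By a change of measure,

$$\mathbb E^{\mathbb P_\theta}\Big[\frac{\tilde M_{t+1}}{\tilde M_t}\,\Big|\,\mathcal H_t\Big]=\mathbb E^{\mathbb Q}\Big[\frac{\Lambda_{t+1}(\theta)}{\Lambda_t(\theta)}\,\Big|\,\mathcal H_t\Big]=u(\theta)^\top T_\theta^n\,v(\theta)=:\Psi_n(\theta).$$

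Here $T_\theta^n$ accounts for the $n$ observations after time $tb$, and

$$u_y(\theta)=\frac{\mathbb E_x\big[\mathbb I\{w_m=y\}\prod_i\theta_{w_i}/\mu_{w_i}\ \big|\ \xi=\xi_t\big]}{g_{x,\xi_t}(\theta)},\qquad v_y(\theta)=\tfrac13g_{y,1}(\theta)+\tfrac23g_{y,0}(\theta).$$

These vectors are smooth in $\theta$ and do not depend on $n$. There are finitely many pairs $(x,\xi_t)$, so it suffices to show for each pair that $\Psi_n\le1$ for all large $n$.

*Step 3: the gradient at $\mu$.* Clearly $\Psi_n(\mu)=1$. Differentiate along $\theta_a=\mu_a(1+sf_a)$, where $\langle f,\mu\rangle=0$. By (12), the derivative of $\Lambda_t$ at $s=0$ is

$$\big\langle f,\mathbb E^{\mathbb P_\mu}[N(X^{tb})-tb\mu\mid\mathcal H_t]\big\rangle=\big\langle f,\mathbb E^{\mathbb Q}[N(X^{tb})-tb\mu+h(X_{tb})\mid\mathcal H_t]\big\rangle.$$

By (4), the right side is a $\mathbb Q$-martingale in $t$. Hence $\nabla\Psi_n(\mu)=0$ for every $n$, where gradients are taken within the simplex.

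*Step 4: the bound.* The eigenvalue 1 of $T_\mu$ is simple, and its other eigenvalues lie strictly inside a circle of radius below one. Integrating the resolvent over this circle [Kato, 1976, Ch. II] shows that, on a ball around $\mu$,

$$\Psi_n(\theta)=r(\theta)^nH(\theta)+\varepsilon_n(\theta).$$

Here $r$ and $H$ are smooth, and $\varepsilon_n\to0$ uniformly, together with its first two derivatives.

The function $r$ is maximal at $\mu$, so $\nabla r(\mu)=0$. Letting $n\to\infty$ in Step 3 gives $H(\mu)=1$ and $\nabla H(\mu)=0$. In turn, $\varepsilon_n(\mu)=0$ and $\nabla\varepsilon_n(\mu)=0$ for every $n$. With $\Delta=\|\theta-\mu\|\le1$, Taylor's theorem now yields

$$\Psi_n(\theta)\le e^{(C-cn)\Delta^2}+o(1)\Delta^2,$$

uniformly on the ball. For large $n$ this is at most one, because $e^{-\Delta^2}\le1-\Delta^2/2$.

The part of the simplex outside the open ball is compact, and $r<1$ there. Hence $T_\theta^n\to0$ uniformly on this set, and again $\Psi_n\le1$ for large $n$. □
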